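\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{col}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\dg}[1]{\langle #1\rangle}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Key Agreement over a Gaussian Interference Channel with Noiseless Feedback and Malicious Cells: Degrees-of-Freedom Region for Almost All Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $K$ cells consists of a base station (BS) and a user that wish to share a secret key. The downlink is a real Gaussian interference channel with constant, known gains. The uplink is a noiseless, authenticated public channel. An unknown set of cells, fixed in advance, is malicious: its members pool their observations, jam with unlimited power and send false feedback. For almost every channel matrix, we determine the degrees-of-freedom (DoF) region of the keys that can be guaranteed to the honest cells. If any $t<K/2$ cells may be malicious, the region consists of the vectors in $[0,1]^K$ in which any $K-t$ coordinates sum to at most $K/2-t$. If half of the cells may be malicious, no positive DoF is possible. One message from each user suffices. The region does not grow with unlimited interactive discussion, and the constraint imposed by a malicious set holds even if that set is known. By contrast, a single jamming cell reduces the DoF to zero if each BS uses only the feedback of its own user. Finally, when $K\ge3$ and any single cell may be malicious, every point of the region is approached by a protocol that is also a Nash equilibrium, up to an arbitrarily small DoF.
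\end{abstract}

\section{Introduction}

A noisy channel and a public channel together allow terminals to generate keys that are secure against unlimited computation \cite{Maurer,AC,CN04,CN08}. Salimi, Jorswieck, Skoglund and Papadimitratos \cite{SJSP} brought this idea to cells that share spectrum. In their model, two base stations transmit over an interference channel, each user then sends one public message, and each key must be hidden from the other user. They derived an achievable region and found that a game between the base stations has inefficient equilibria. They proposed two directions for further work: networks with $K$ pairs, and a mechanism that brings selfish pairs to a good operating point.

The guarantees in \cite{SJSP} rest on trust in the neighboring cell. Its BS is assumed to be honest and not curious, and its user only listens. A neighbor run by another operator need not behave in this way, and it has three means of attack. Its BS can help its user to eavesdrop, its BS can jam, and its user can lie. This paper asks what key rates the honest cells can be guaranteed when all three means are used and the attackers are not identified.

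Earlier work on interference channels treats eavesdropping and jamming separately. Without any adversary, almost every $K$-user channel has $K/2$ DoF, attained by interference alignment \cite{HN,CJ,MGMK}. Secrecy from passive receivers was studied in \cite{Liu,KELP}, and Xie and Ulukus \cite{XU} showed that the secure sum DoF without feedback is $K(K-1)/(2K-1)$. These schemes need every transmitter to respect the alignment. Hosseinigoki and Kosut \cite{HK} studied two users with jammers and no feedback, and their symmetric DoF vanishes once the jamming power scales like the signal power. Active attacks on key agreement have been considered for unauthenticated public channels \cite{MW}, for reciprocity-based group keys \cite{HCH}, and for networks of point-to-point links \cite{SL}; see \cite{CDS} for Byzantine models in multi-user information theory. To our knowledge, no positive key DoF was known for a fully connected single-antenna interference channel with a malicious cell.

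Our contributions, all for almost every channel matrix, are:
\begin{enumerate}
\item the exact DoF region for any family of potentially malicious sets. With a minority of $t$ malicious cells, the honest cells keep a total of $K/2-t$ DoF;
\item a protocol that attains this region with the single round of feedback of \cite{SJSP}, and a converse that covers arbitrary interactive protocols;
\item a proof that, when $K\ge3$ and any single cell may be malicious, a cell that deviates from this protocol gains at most an arbitrarily small DoF.
\end{enumerate}

Real interference alignment \cite{MGMK} restricts the inputs to constellations, which a jammer will ignore. We instead apply its monomials to the signals themselves and reduce the products modulo a prime. The resulting digits are additive, up to bounded carries, for \emph{all} real inputs. A polynomial interpolation then makes the announced digits redundant across cells. The redundancy is enough to do without the malicious cells, and small enough to leave the keys secret from them.

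Several tools are borrowed. Monomial sets come from \cite{CJ,MGMK}, and distributed modular reduction from \cite{KM79,OE}. We remove messages of the base stations by fixing a bin index, as in \cite{YAG}. False feedback is rejected by an algebraic manipulation detection tag \cite{CDFPW}, and keys are extracted by universal hashing \cite{BBCM,Renner}. The converse combines the partition divergence of Csisz\'ar and Narayan \cite{CN04,CN08} with Han's inequality \cite{Han}.

Section II gives the model and Section III the main result. Section IV describes the protocol, Section V analyzes the game, and Section VI concludes. The proofs are in the appendices.

\section{Secret Key Agreement Setup}

There are $K\ge2$ cells, indexed by $[K]=\{1,\dots,K\}$. BS $i$ sends $X_i$ and User $i$ receives
\begin{equation}
Y_i=\sum_{j=1}^K h_{ij}X_j+N_i .
\end{equation}
The noises are standard Gaussian and independent across users and time. The matrix $\bH=(h_{ij})\in\mathbb R^{K\times K}$ is constant and known to all. The terminals have independent private randomness and no shared secrets. The public channel delivers each message to everyone, together with the identity of its sender. Logarithms are binary. For a power $P\ge1$ we write
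\[
\Lambda=\tfrac12\log P .
\]

A \emph{feedback protocol} has the two steps used in \cite{SJSP}.

\emph{Step 1) Downlink:} BS $i$ generates $X_i^n$ from its private randomness and sends it in $n$ channel uses.

\emph{Step 2) Uplink:} User $i$ computes one public message and a key $S_i\in\mc S_i$ from $Y_i^n$ and its private randomness. BS $i$ computes an estimate $\hat S_i$ from its private randomness and the messages of all users.

In an \emph{interactive protocol}, all $2K$ terminals may post messages in any finite number of rounds before, between and after the channel uses. Inputs, messages and keys may depend on all earlier messages. In both classes, messages and keys take values in finite sets, and $\Pi$ denotes the public transcript.

Let $\mc A$ be a family of proper subsets of $[K]$ with $\emptyset\in\mc A$. Before the protocol starts, an adversary who knows the protocol chooses $T\in\mc A$ and takes over both terminals of each cell in $T$. The honest cells $\bar T=[K]\setminus T$ do not know $T$. The adversary chooses the inputs and messages of its cells as arbitrary functions of its own randomness, its past channel outputs and the messages posted so far. It has no power constraint, and in each round it may speak last. Its final view, which includes $X_T^n$, $Y_T^n$ and $\Pi$, is denoted by $V$. Under every attack, each honest BS must satisfy $\mathbb E\|X_i^n\|^2\le nP$.

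\begin{defi}
Nonnegative rates $(R_1,\dots,R_K)$ are achievable against $\mc A$ if, for every $\varepsilon>0$ and all large $n$, there is a protocol with $\log|\mc S_i|\ge n(R_i-\varepsilon)$ such that, for every $T\in\mc A$ and every attack,
\begin{align}
&\Pr\{S_i\ne\hat S_i\}\le\varepsilon\qquad(i\notin T),\label{rel}\\
&\big\|P_{S_{\bar T}V}-\mathrm{Unif}\times P_V\big\|_{\rm TV}\le\varepsilon .\label{sec}
\end{align}
\end{defi}

By (\ref{rel}), an honest cell must obtain its key and may not abort on detecting an attack. By (\ref{sec}), the honest keys are jointly uniform and jointly secret.

\begin{defi}
The DoF region is the closure of the set of $d\ge0$ for which there are achievable rates $R_i(P)$ with $\liminf_{P\to\infty}R_i(P)/\Lambda\ge d_i$ for all $i$. It is denoted by $\mc D_{\rm fb}(\mc A)$ for feedback protocols and by $\mc D_{\rm int}(\mc A)$ for interactive protocols.
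\end{defi}

\begin{rem}
One possible attack is to follow the protocol and listen. Hence, if $\mc A$ contains all singletons, the keys are also secret from each honest but curious user, as required in \cite{SJSP}.
\end{rem}

\section{Main Result}

With $[x]^+=\max(x,0)$, define
\begin{equation}\label{region}
\mc D(\mc A)=\Big\{d\in[0,1]^K:\ \sum_{i\notin T}d_i\le\Big[\frac K2-|T|\Big]^+\ \text{ for every }T\in\mc A\Big\}.
\end{equation}

\begin{theorem}\label{main}
For Lebesgue-almost every $\bH$ and every family $\mc A$ as in Section II,
\[
\mc D_{\rm fb}(\mc A)=\mc D_{\rm int}(\mc A)=\mc D(\mc A).
\]
\end{theorem}

Achievability is proved in Section IV and Appendix I, and the converse in Appendix II.

\begin{col}
Let $\mc A$ consist of all sets of at most $t$ cells, where $1\le t<K$. For almost every $\bH$ the following holds. If $t\ge K/2$, the DoF region is $\{0\}$. If $t<K/2$, it consists of the $d\in[0,1]^K$ in which any $K-t$ coordinates sum to at most $K/2-t$, and the largest DoF that can be guaranteed to every honest cell is
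\[
\frac{K-2t}{2(K-t)} .
\]
\end{col}

Indeed, for $t<K/2$ the constraints with $|T|<t$ follow from those with $|T|=t$ and from $d_i\le1$. With ten cells, each honest cell is guaranteed $4/9$ DoF against one malicious cell and $1/6$ against four. With two cells and $t=1$ nothing can be guaranteed. Some trust of the kind assumed in \cite{SJSP} is thus necessary for positive DoF with two cells, whereas three cells can tolerate a fully malicious one.

\begin{rem}
The converse for a set $T$ uses one attack, in which the cells of $T$ send Gaussian noise of power $P$ and post nothing useful. It remains valid if $T$ is announced. Therefore false feedback, adaptive jamming, unlimited jamming power and the anonymity of the attackers cause no further loss of DoF.
\end{rem}

In the scheme of \cite{SJSP}, each BS decodes from the message of its own user. That is no longer enough.

\begin{pro}\label{own}
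Let all $h_{ij}$ be nonzero, and let some nonempty $T\in\mc A$ omit cell $i$. Consider feedback protocols in which $\hat S_i$ depends on the transcript only through the message of User $i$. The rate $R_i$ achievable by such protocols is bounded as $P\to\infty$.
\end{pro}

The proof is at the end of Appendix II. The proposition covers, in particular, all schemes without feedback.

\section{Key Agreement Scheme}

Rational points are dense in $\mc D(\mc A)$, so we fix $d\in\mc D(\mc A)$ with $d_i=\delta_i/r$ for integers $0\le\delta_i\le r$. Cells with $\delta_i=0$ are given constant keys. If $T\in\mc A$ and $|T|\ge K/2$, then all honest keys are constant. We therefore need only consider
\[
\mc A_0=\{T\in\mc A:|T|<K/2\}.
\]
For these sets, (\ref{region}) reads
\begin{equation}\label{count}
\sum_{i\notin T}2\delta_i\le r\,(K-2|T|).
\end{equation}

\subsection{Public forms and key forms}

We regard a row vector $f\in\mathbb R^K$ as a linear form $f(X)$ in the input vector. Let $x_i$ be the $i$th unit vector and $y_i$ the $i$th row of $\bH$, so that $X_i=x_i(X)$ and $Y_i=y_i(X)+N_i$.

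To each index $v=(i,\pm)$ we assign a set $\mc R_v$ of $\delta_i$ rational numbers. These sets are disjoint and are specified by Lemma \ref{alg}. Put $a_v(\theta)=\prod_{\lambda\in\mc R_v}(\theta-\lambda)$. For an irrational number $z$, define
\begin{equation}\label{udef}
u_{(i,\pm)}=\frac{x_i\pm y_i}{a_{(i,\pm)}(z)} .
\end{equation}
When $I+\bH$ is invertible, we have $u_{(i,-)}=\sum_jA_{ij}u_{(j,+)}$, where
\[
A=D_-^{-1}(I-\bH)(I+\bH)^{-1}D_+,\qquad D_\pm=\mathrm{diag}\big(a_{(i,\pm)}(z)\big)_i .
\]
We will choose $z$ so that $z$ and the entries of $A$ are algebraically independent over $\mathbb Q$. Consider the subfields of $\mathbb R$
\[
E=\mathbb Q(A,\zeta)\ \subset\ L=\mathbb Q(A,z),\qquad \zeta=z^{2r}.
\]
Then $1,z,\dots,z^{2r-1}$ is a basis of $L$ over $E$, and $\bH$ has entries in $L$. Let $\mc U$ be the $E$-span of the $u_v$, which has dimension $K$. We have
\[
L^K=\bigoplus_{0\le s<2r}z^s\mc U,\qquad\text{and we put}\qquad \mc P=\bigoplus_{0\le s<r}z^s\mc U .
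\]
The space $\mc P$ is the half of $L^K$ that will become public. The \emph{public forms} and the \emph{key forms} of cell $i$ are
\[
\mc F_i=\{z^sx_i,\ z^sy_i:\ 0\le s<r-\delta_i\},\qquad
\mc G_i=\Big\{\frac{y_i}{z-\lambda}:\ \lambda\in\mc R_{(i,+)}\cup\mc R_{(i,-)}\Big\}.
\]
Write $\mc F_{\bar T}=\bigcup_{j\notin T}\mc F_j$ and $\mc Z_T=\spn_L\{x_j,y_j:j\in T\}$.

\begin{lemma}\label{alg}
The sets $\mc R_v$ can be chosen, independently of $\bH$ and $z$, so that the following hold whenever $(A,z)$ is algebraically independent and $T\in\mc A_0$.
\begin{itemize}
\item[(a)] $\spn_E\mc F_{\bar T}=\mc P$.
\item[(b)] $(x_i\pm y_i)/(z-\lambda)\in\mc P$ for every $i$ and $\lambda\in\mc R_{(i,\pm)}$.
\item[(c)] The forms in $\bigcup_{i\notin T}\mc G_i$ are linearly independent over $E$ modulo $\mc P+\mc Z_T$.
\end{itemize}
\end{lemma}

By (a), the honest cells alone reveal all of $\mc P$. By (b), BS $i$ can compute its key forms from $\mc P$ and $x_i$. By (c), the key forms are hidden from an adversary who knows $\mc P$ and its own signals.

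\subsection{Digits}

By (a) and (b), after clearing denominators there are a nonzero $\Delta\in\mathbb Z[A,\zeta]$ and an integer $c$ with the following property. For every $T\in\mc A_0$, and every $f$ that is a public form of some cell or a form in (b),
\begin{equation}\label{ident}
\Delta f=\sum_{g\in\mc F_{\bar T}}p_{f,g,T}\;g ,
\end{equation}
where $p_{f,g,T}\in\mathbb Z[A,\zeta]$ has degree at most $c$ in each variable.

Let $q=K^2+1$. Let $\mc M_m$ be the set of the $m^q$ monomials in $(A,\zeta)$ with all exponents less than $m$. Put $\beta=K+3$, let $m$ be a positive multiple of $\beta$, and set
\[
M=2r(m+c')^q .
\]
The constant $c'\ge c$ is fixed in Appendix I and does not depend on $m$. Choose a prime $Q$ between $P^{1/(2M-2)}$ and $2P^{1/(2M-2)}$. The \emph{digit} of a real number $w$ is
\[
\dg{w}=\lfloor w\rfloor \bmod Q\ \in\mathbb F_Q .
\]
For integers $p_k$ and arbitrary real numbers $w_k$,
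\begin{equation}\label{carry}
\Big\langle\sum_kp_kw_k\Big\rangle=\sum_kp_k\dg{w_k}+e
\end{equation}
for an integer \emph{carry} $e$ with $|e|\le\sum_k|p_k|$.

Cell $i$ has three arrays of digits, each taken over all $n$ channel uses:
\begin{align*}
B_i&=\big(\dg{\xi z^sX_i}\big),\quad F_i=\big(\dg{\xi z^sY_i}\big), &&\xi\in\mc M_{m+c},\ \ 0\le s<r-\delta_i,\\
G_i&=\big(\dg{\xi\Delta Y_i/(z-\lambda)}\big), &&\xi\in\mc M_m,\ \ \lambda\in\mc R_{(i,+)}\cup\mc R_{(i,-)}.
\end{align*}
The \emph{raw key} $G_i$ has $n\kappa_i$ digits, where $\kappa_i=2\delta_im^q$. We view it as a vector of $\kappa_i/\beta$ elements of the field $\mathbb F$ of order $Q^{n\beta}$, through an additive bijection. For $g=(g_0,g_1,\dots)$ define the tag
\[
\varphi(g)=g_0+\sum_{k\ge1}g_k^2\ \in\mathbb F .
\]

\subsection{Protocol}

The code specifies a publicly known value $b_i$ of each array $B_i$.

\emph{Downlink.} BS $i$ draws $X_i^n$ uniformly from the points of $[-\sqrt P,\sqrt P]^n$ at which $B_i=b_i$.

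\emph{Uplink.} User $i$ posts $F_i$. If $\delta_i>0$, it also posts $\varphi(G_i)$ and a function $\sigma_i$ drawn from a two-universal family with range $\mathbb F_Q^{n(\kappa_i-2\beta)}$. Its key is $S_i=\sigma_i(G_i)$.

\emph{Decoding.} For $\lambda\in\mc R_{(i,\pm)}$,
\begin{equation}\label{dec}
\frac{\xi\Delta y_i}{z-\lambda}=\pm\Big(\frac{\xi\Delta(x_i\pm y_i)}{z-\lambda}-\frac{\xi\Delta x_i}{z-\lambda}\Big).
\end{equation}
BS $i$ tries each hypothesis $T'\in\mc A_0$ with $i\notin T'$. By (\ref{ident}), the first term on the right is an integer combination of forms $\xi'g$ with $\xi'\in\mc M_{m+c}$ and $g\in\mc F_j$, $j\notin T'$. The BS substitutes the corresponding entries of $b_j$ and of the posted $F_j$, and computes the digit of the second term itself. This gives an estimate $\hat G_{T'}$ of $G_i$. Let
\[
\mc E=\{e \bmod Q:\ e\in\mathbb Z^{n\kappa_i},\ \|e\|_1\le c_1n\},
\]
where $c_1$ is a large constant independent of $P$ and $n$. If exactly one $g\in\bigcup_{T'}(\hat G_{T'}+\mc E)$ has the tag posted by User $i$, the BS sets $\hat S_i=\sigma_i(g)$. Otherwise it outputs a default value.

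\section{Game Analysis and Nash Equilibrium}

Theorem \ref{main} limits the harm that deviating cells can do to the others. A selfish cell asks whether deviating increases its own key rate. The game in \cite{SJSP} allows each BS a choice among specific Gaussian schemes. Following Berry and Tse \cite{BT}, we allow all codes.

The players are the cells. A strategy of cell $i$ specifies, for each $n$, its part of a feedback protocol with $\mathbb E\|X_i^n\|^2\le nP$. A deviating user may also read the other users' messages before computing its own message and key. The payoff is $\liminf_n\frac1n\log|\mc S_i|$ if both $\Pr\{S_i\ne\hat S_i\}$ and $\|P_{S_i\Pi}-\mathrm{Unif}\times P_\Pi\|_{\rm TV}$ tend to zero, and is zero otherwise. A deviator thus needs secrecy from the transcript only. A stricter requirement could only lower its payoff.

\begin{theorem}\label{nash}
Let $K\ge3$ and let $\mc A$ contain all singletons. For almost every $\bH$, every $d\in\mc D(\mc A)$, every $\mu>0$ and all sufficiently large $P$, there is a sequence of feedback protocols such that:
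\begin{itemize}
\item[(i)] it achieves rates $R_i\ge(d_i-\mu)\Lambda$ against $\mc A$;
\item[(ii)] if all other cells follow it, no strategy of cell $i$ has payoff above $(d_i+\mu)\Lambda$.
\end{itemize}
In particular, no unilateral deviation gains more than $2\mu\Lambda$.
\end{theorem}

The proof is in Appendix III. The reason is again Lemma \ref{alg}(a). The other cells reveal the public forms of cell $i$ whatever that cell does, so it gains nothing by withholding them or by ignoring $b_i$. Properties (i) and (ii) are approximate versions of immunity and resilience in the sense of \cite{ADGH}. At the level of DoF, they give the kind of mechanism called for in \cite{SJSP}: every Pareto-optimal point of $\mc D(\mc A)$ is self-enforcing.

\section{Conclusion}

For almost every real Gaussian interference channel, one round of public feedback lets the honest cells agree on keys with a total of $K/2-t$ DoF in spite of $t<K/2$ malicious cells, and no interactive protocol does better. For $t\ge1$ the same protocol is an approximate Nash equilibrium. The results are asymptotic. Like other real alignment schemes, ours needs exact channel knowledge and very high power, and its decoder is not efficient. Finite power, imperfect channel knowledge and an uplink that can itself be jammed remain open.

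\section*{Appendix I: Proof of Achievability in Theorem \ref{main}}

In this appendix and in Appendix III, constants in $O(\cdot)$ may depend on $\bH$, $z$, $d$, $\mc A$ and $m$, but not on $P$, $n$ or the attack. Terms $o(1)$ vanish as $n\to\infty$ with $P$ fixed, uniformly over attacks. By the choice of $Q$,
\begin{equation}\label{Qsize}
\Lambda\le(M-1)\log Q\le\Lambda+O(1).
\end{equation}

\subsection*{A. Proof of Lemma \ref{alg}}

In the basis $(u_{(j,+)})_j$, the $2K$ vectors $u_v$ are the rows of $I$ and of $A$. We may treat the entries of $A$ as indeterminates, and these coordinates then do not involve the sets $\mc R_v$. All minors of $A$ are nonzero, so any $K$ of the $u_v$ are independent. Fix $T\in\mc A_0$, and put $\rho=K-2|T|\ge1$ and $\mc V=\bar T\times\{+,-\}$. Then $|\mc V|=K+\rho$.

\emph{Claim.} Let $(e_v)_{v\in\mc V}$ be vectors in $\mathbb Q(A)^\rho$, any $\rho$ of which are independent. Then the vectors
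\begin{equation}\label{tensor}
e_v\otimes(1,\lambda,\dots,\lambda^{r-1}),\qquad v\in\mc V,\ \lambda\in\mc R_v,
\end{equation}
are independent, unless the tuple of all the $\lambda$'s is a zero of a certain nonzero polynomial.

It suffices to find one assignment of the $\lambda$'s, with repetitions allowed, that makes (\ref{tensor}) independent. List the pairs $(v,\lambda)$ so that pairs with the same $v$ are consecutive, and give the $k$th $\lambda$ the value $k\bmod r$. Each $v$ occurs at most $r$ times, and by (\ref{count}) there are at most $r\rho$ pairs. So each value is taken by at most $\rho$ pairs, and these have distinct $v$. The $r$ Vandermonde vectors of the values $0,\dots,r-1$ are independent. Hence (\ref{tensor}) is independent, which proves the claim.

We apply the claim to two families for each $T$. Since only finitely many polynomials arise, distinct rational $\lambda$'s can be chosen that avoid all their zeros. Independence over $\mathbb Q(A)$ persists over $E$.

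(a) For $s<r-\delta_i$, the form $z^s(x_i\pm y_i)=z^sa_{(i,\pm)}(z)u_{(i,\pm)}$ lies in $\mc P$. Hence $\mc F_i\subset\mc P$ for all $i$.

For the reverse inclusion, let $\Gamma=\{\gamma\in E^{\mc V}:\sum_v\gamma_vu_v=0\}$, a space of dimension $\rho$ defined over $\mathbb Q(A)$. An element of $\Gamma$ with $\rho$ zero coordinates is a relation among $K$ of the $u_v$, so it is zero. Thus the claim applies to the functionals $e_v:\gamma\mapsto\gamma_v$. It shows that a polynomial $\gamma(\theta)$ of degree less than $r$, with coefficients in $\Gamma$, can take arbitrary prescribed values $\gamma_v(\lambda)\in E$ for $v\in\mc V$, $\lambda\in\mc R_v$.

Let $f\in\mc P$. The $u_v$ with $v\in\mc V$ span $\mc U$, so $f=\sum_{v\in\mc V}\phi_v(z)u_v$ for polynomials $\phi_v$ over $E$ of degree less than $r$. Choose $\gamma$ with $\gamma_v=\phi_v$ on $\mc R_v$. For $v=(i,\pm)$ we then have $\phi_v-\gamma_v=a_v\psi_v$, where $\deg\psi_v<r-\delta_i$. Therefore
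\[
f=\sum_{v\in\mc V}\big(\phi_v(z)-\gamma_v(z)\big)u_v=\sum_{(i,\pm)\in\mc V}\psi_{(i,\pm)}(z)\,(x_i\pm y_i)\ \in\ \spn_E\mc F_{\bar T}.
\]

(b) For $v=(i,\pm)$, this form equals $u_v\,a_v(z)/(z-\lambda)$. The coefficient of $u_v$ is a polynomial in $z$ of degree $\delta_i-1<r$.

(c) Let $\mc U_T$ be the $E$-span of the $u_{(j,\pm)}$ with $j\in T$. Then
\[
L^K/(\mc P+\mc Z_T)=\bigoplus_{r\le s<2r}z^s\,(\mc U/\mc U_T).
\]
The space $\mc U/\mc U_T$ has dimension $\rho$, and any $\rho$ of the images $\bar u_v$, $v\in\mc V$, are independent. Let $v=(i,\pm)$, $v'=(i,\mp)$ and $\lambda\in\mc R_v$. By (\ref{udef}), $2y_i=\pm(a_v(z)u_v-a_{v'}(z)u_{v'})$. Polynomial division gives
\[
\frac{2y_i}{z-\lambda}\equiv\mp\frac{a_{v'}(\lambda)}{z-\lambda}\,u_{v'}\pmod{\mc P},
\qquad\text{where}\qquad
\frac1{z-\lambda}=\frac{\sum_{k=0}^{2r-1}\lambda^kz^{2r-1-k}}{\zeta-\lambda^{2r}} .
\]
Here $a_{v'}(\lambda)\ne0$, because the sets of roots are disjoint. In the basis $z^{2r-1},\dots,z^r$, the image of the key form is thus a nonzero multiple of $\bar u_{v'}\otimes(1,\lambda,\dots,\lambda^{r-1})$. The claim with $e_v=\bar u_{v'}$ proves (c).

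\subsection*{B. Choice of $z$}

We use the following theorem of Kleinbock and Margulis \cite[Theorem A]{KM}. Let $f_1,\dots,f_k$ be real analytic on a domain in a Euclidean space, with $1,f_1,\dots,f_k$ linearly independent over $\mathbb R$. Then at almost every point, for every $\varepsilon>0$, only finitely many integers $p\ne0$ satisfy
\[
\max_l\ \mathrm{dist}(pf_l,\mathbb Z)\le|p|^{-1/k-\varepsilon}.
\]

Call $(A,z)$ \emph{typical} if its coordinates are algebraically independent and this conclusion holds for every finite set of distinct nonconstant monomials in them. Almost every $(A,z)$ is typical. By Fubini's theorem we can fix an irrational $z$ such that $(A,z)$ is typical for almost every $A$. For this $z$, the map $\bH\mapsto A$ is a Cayley transform followed by a diagonal scaling, and hence a diffeomorphism between open sets of full measure. So $(A,z)$ is typical for almost every $\bH$. There are countably many choices of $\mc A$ and rational $d$, so a single null set serves for all of them. We assume typicality from now on.

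Let $\mc H=\{\xi z^s:\xi\in\mc M_{m+c'},\ 0\le s<2r\}$. This is a set of $M$ distinct monomials in $(A,z)$, and it contains $1$.

\begin{lemma}\label{inj}
For every constant $C$ and all large $P$: if $|w-w'|\le C\sqrt P$ and $\dg{\eta w}=\dg{\eta w'}$ for all $\eta\in\mc H$, then $|w-w'|<1$.
\end{lemma}

\begin{IEEEproof}
Each $\eta(w-w')$ is at distance less than $1$ from $Q\mathbb Z$. Taking $\eta=1$ gives $w-w'=pQ+e$ with $p\in\mathbb Z$ and $|e|<1$. It follows that $\mathrm{dist}(p\eta,\mathbb Z)\le(1+|\eta|)/Q$ for all $\eta\in\mc H$.

Suppose $p\ne0$. By typicality,
\[
\max_{\eta\in\mc H}\mathrm{dist}(p\eta,\mathbb Z)\ge c_2|p|^{-1/(M-3/2)}
\]
for some $c_2>0$. The finitely many exceptional $p$ are absorbed in $c_2$, since the nonconstant monomials are irrational. Hence $|p|\ge c_3Q^{M-3/2}$ for some $c_3>0$, and $|w-w'|\ge c_3Q^{1/2}\sqrt P-1$. For large $P$ this exceeds $C\sqrt P$. So $p=0$.
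\end{IEEEproof}

\subsection*{C. Entropy of the digits}

A \emph{configuration} consists of a set $T\in\mc A_0$, an $L$-subspace $\mc Z\subset L^K$ containing $x_j$ for all $j\in T$, and finite sets $\mc F,\mc G\subset L^K$ such that $\mc G$ is $E$-independent modulo $\mc Z+\spn_E\mc F$. Let $X^\circ$ denote the input vector with its coordinates in $T$ replaced by zero. Let $Z$ denote the values of the forms of $\mc Z$ at $X^\circ$, and put
\[
G^\circ=\big(\dg{\xi g(X^\circ)}\big)_{\xi\in\mc M_m,\,g\in\mc G},\qquad
\Omega^\circ=\Big(Z,\ \big(\dg{\xi f(X^\circ)}\big)_{\xi\in\mc M_{m+c},\,f\in\mc F}\Big).
\]

\begin{lemma}\label{ent}
Let the $X_j$ be independent and uniform on $[-\sqrt P,\sqrt P]$. If $c'$ exceeds a constant that depends on the configuration and on $c$, but not on $m$, then for large $P$
\[
H(G^\circ|\Omega^\circ)\ge(|\mc G|m^q-K)\log Q-O(1).
\]
\end{lemma}

\begin{IEEEproof}
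Let $w_1,\dots,w_k\in L^K$ represent a basis of $L^K/\mc Z$. After dividing them by a common denominator, every form in $\mc F\cup\mc G$ is congruent modulo $\mc Z$ to a combination of the $z^sw_l$, $s<2r$, with coefficients in $\mathbb Z[A,\zeta]$. Let $c'$ be at least $c$ plus the largest degree of these coefficients. Then every form $\xi f$ or $\xi g$ above is congruent to an integer combination of the $kM$ forms $\eta w_l$, $\eta\in\mc H$. Collect these integers in matrices $\Phi$, for the forms $\xi f$, and $\Psi$, for the forms $\xi g$.

Put $W=(w_l(X^\circ))_l$ and $\Theta=(\dg{\eta W_l})_{\eta,l}\in\mathbb F_Q^{kM}$. Extend $(x_j)_{j\in T}$ to a basis of $\mc Z$, and identify $Z$ with the values of the added forms. Then $(W,Z)$ is an invertible linear image of $X_{\bar T}$, and all its coordinates are $O(\sqrt P)$. Hence $h(W|Z)\ge k\Lambda-O(1)$. By Lemma \ref{inj}, $\Theta$ confines $W$ to a unit cube. With (\ref{Qsize}) we get
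\[
H(\Theta|Z)\ge h(W|Z)-h(W|\Theta,Z)\ge(kM-k)\log Q-O(1).
\]
A linear map of rank $a$ on $\mathbb F_Q^{kM}$ has fibers of size $Q^{kM-a}$. So, given $Z$, the image of $\Theta$ under such a map has entropy between $(a-k)\log Q-O(1)$ and $a\log Q$.

Consider a rational dependence among the rows of $\Phi$ and $\Psi$, with coefficients $\alpha_{\xi,g}$ on the rows of $\Psi$. It gives $\sum_g(\sum_\xi\alpha_{\xi,g}\xi)g\in\mc Z+\spn_E\mc F$. Each inner sum must vanish, and so each $\alpha_{\xi,g}$ vanishes. Thus appending $\Psi$ to $\Phi$ raises the rank by $|\mc G|m^q$. This holds over $\mathbb Q$, and hence over $\mathbb F_Q$ for large $Q$. Therefore
\[
H(\Psi\Theta\,|\,\Phi\Theta,Z)\ge(|\mc G|m^q-k)\log Q-O(1).
\]
By (\ref{carry}), the digits in $G^\circ$ and $\Omega^\circ$ differ from $\Psi\Theta$ and $\Phi\Theta$ by functions of $Z$ and bounded carries. The carries have entropy $O(1)$, and $k\le K$. The lemma follows.
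\end{IEEEproof}

\subsection*{D. Code construction}

We use the following finite list of configurations, and fix $c'$ large enough for all of them.

\emph{Type I.} For $T\in\mc A_0$ and $i\notin T$, take $\mc Z=\mc Z_T$, $\mc G=\Delta\mc G_i$ and $\mc F=\mc F_{\bar T}\cup\bigcup_{j\notin T,\,j\ne i}\Delta\mc G_j$. This is a configuration by Lemma \ref{alg}.

\emph{Type II} (needed only for Theorem \ref{nash}). For $T=\{i\}\in\mc A_0$, take $\mc Z=Lx_i$ and $\mc F=\mc F_{\bar T}$. Let $\mc G$ consist of $r-\delta_i$ of the forms $z^sy_i$, $s<2r$, that are independent modulo $Lx_i+\mc P$. To see that such forms exist, count dimensions over $E$. The space $\mc Z_{\{i\}}$ has dimension $4r$. Its subspaces $Lx_i$ and $\mc P\cap\mc Z_{\{i\}}$ have dimension $2r$ each, and both contain $z^sx_i$ for $s<r-\delta_i$. Their sum, which is $(Lx_i+\mc P)\cap\mc Z_{\{i\}}$, therefore has codimension at least $r-\delta_i$ in $\mc Z_{\{i\}}$. The quotient is spanned by the forms $z^sy_i$.

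First let all $nK$ inputs be independent and uniform on $[-\sqrt P,\sqrt P]$. From now on $X^\circ$, $G^\circ$ and $\Omega^\circ$ denote $n$-letter arrays, and $p(\cdot|\cdot)$ denotes a conditional probability mass evaluated at the realized values. By Lemma \ref{ent} and the law of large numbers, for large $P$ the inequality
\begin{equation}\label{typ}
p(G^\circ|\Omega^\circ)\le Q^{-n(|\mc G|m^q-K-1)}
\end{equation}
holds for all listed configurations with probability $1-o(1)$. By averaging, there is a value $(b_1,\dots,b_K)$ of $(B_1,\dots,B_K)$, of positive probability, given which this is still true with probability $1-o(1)$. We use this value in the code.

The conditioned inputs are independent across cells, have the distribution prescribed in Section IV, and meet the power constraint. Since $\Omega^\circ$ contains $B_j$ for $j\notin T$, the conditioning does not change $p(G^\circ|\Omega^\circ)$. Note that the code has been chosen without reference to any attack.

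\subsection*{E. What the adversary knows}

Fix $T\in\mc A_0$, an attack, and an honest cell $i$ with $\delta_i>0$. Use the corresponding configuration of Type I. Let $\omega$ consist of the adversary's randomness and all the noise sequences. It is independent of $X^\circ$.

For every $j$ we have
\[
Y_j=y_j(X^\circ)+J_j,\qquad J_j=\sum_{l\in T}h_{jl}X_l+N_j .
\]
For $j\in T$, the sequence $y_j(X^\circ)$ is part of $\Omega^\circ$. By induction on time, $X_T^n$, $Y_T^n$ and all the $J_j^n$ are functions of $(\Omega^\circ,\omega)$.

Each digit $\dg{\alpha Y_j}$ in $F_j$ or $G_j$, $j\notin T$, equals $\dg{\alpha y_j(X^\circ)}+\dg{\alpha J_j}$ plus a carry in $\{0,1\}$. This is true however large $J_j$ is. Let $C$ be the array of these carries, which has $2^{O(n)}$ possible values, and put $\Omega=(\Omega^\circ,\omega,C)$. Then $\Omega$ determines $G_i-G^\circ$, every honest $F_j$, and every honest $G_j$ with $j\ne i$. Hence
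\[
p(G_i|\Omega)=p(G^\circ|\Omega)\le\frac{p(G^\circ|\Omega^\circ)}{p(C|\Omega^\circ,\omega)} .
\]
The denominator is below $Q^{-n}$ with probability at most $2^{O(n)}Q^{-n}$, which is $o(1)$ for large $P$. By (\ref{typ}) and $\beta=K+3$,
\begin{equation}\label{minent}
\Pr\big\{p(G_i|\Omega)>Q^{-n(\kappa_i-\beta+1)}\big\}=o(1).
\end{equation}
Let $\sigma$ denote the hash functions of the honest users. They are independent of $(G_i,\Omega)$. The view $V$, including the false messages, and the keys of the other honest cells are functions of $(\Omega,\sigma,\varphi(G_i))$.

\subsection*{F. Reliability}

Equations (\ref{ident}) and (\ref{dec}) are identities between forms, so they hold at the actual input vector, jamming included. Suppose first that the BS computed $\hat G_{T'}$ from the true digits of the signals $X_j,Y_j$ of all cells. By (\ref{carry}), the result would be $G_i+e_{T'}$, where each entry of $e_{T'}$ at time $\tau$ is an integer of size $O(1+\sum_j|N_{j,\tau}|)$. Choose $c_1$ large. By the law of large numbers for the noise, all the $e_{T'}$ lie in $\mc E$ with probability $1-o(1)$. Also $\mc E=-\mc E$ and $|\mc E|=2^{O(n)}$.

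The digits actually used differ from the true ones only in the cells of $T$, and the adversary knows the differences. Thus
\[
\hat G_{T'}=G_i+e_{T'}+D_{T'},
\]
where $D_{T'}$ is a function of $V$ and $D_T=0$. When all the $e_{T'}$ lie in $\mc E$, the decoder's list contains $G_i$. Every other element of the list has the form $G_i+D$, with $D$ in
\[
\mc O=\bigcup_{T'}(D_{T'}+\mc E+\mc E)\setminus\{0\}.
\]
This set has $2^{O(n)}$ elements. Given $(\Omega,\sigma)$, it depends on $G_i$ only through $\varphi(G_i)$.

Fix a tag value $\phi$ and $D\ne0$. We count the $g$ with $\varphi(g)=\varphi(g+D)=\phi$. The equation $\varphi(g)=\phi$ determines $g_0$ from the other coordinates, and these must satisfy
\[
D_0+\sum_{k\ge1}(2D_kg_k+D_k^2)=0 .
\]
Since $Q$ is odd for large $P$, this is either a nontrivial affine equation or has no solution. So there are at most $Q^{n\kappa_i}/|\mathbb F|^2$ such $g$. Sum over $\phi$ and over $D$ in the corresponding set $\mc O$. Given $(\Omega,\sigma)$, at most $2^{O(n)}Q^{n(\kappa_i-\beta)}$ values of $G_i$ allow a wrong candidate to pass. By (\ref{minent}),
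\[
\Pr\{S_i\ne\hat S_i\}\le2^{O(n)}Q^{-n}+o(1)=o(1)
\]
for large $P$. This proves (\ref{rel}).

\subsection*{G. Secrecy and rates}

We use the leftover hash lemma \cite{BBCM,Renner} in the following form. Suppose an event $\mc T$ satisfies $\mathbb E\max_g\Pr\{G=g,\mc T\,|\,W\}\le\alpha$. Let $\sigma$ be drawn independently from a two-universal family with range $\mc S$. Then the law of $(\sigma(G),\sigma,W)$ is within $\Pr(\mc T^c)+\frac12\sqrt{\alpha|\mc S|}$ of $\mathrm{Unif}\times P_{\sigma W}$ in total variation.

Take $G=G_i$, and let $W$ consist of $\Omega$, $\varphi(G_i)$ and the other users' hash functions. Let $\mc T$ be the complement of the event in (\ref{minent}). The tag has $Q^{n\beta}$ values, so we may take $\alpha=Q^{-n(\kappa_i-2\beta+1)}$. Then $\alpha|\mc S_i|=Q^{-n}$. Hence $S_i$ is within $o(1)$ of being uniform and independent of $V$ and the other honest keys jointly. Replacing the honest keys by independent uniform ones, one at a time, gives (\ref{sec}).

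By (\ref{Qsize}), the rate $R_i=(\kappa_i-2\beta)\log Q$ satisfies
\begin{equation}\label{rate}
\frac{R_i}{\Lambda}\ge\frac{2\delta_im^q-2\beta}{2r(m+c')^q}.
\end{equation}
The right side tends to $\delta_i/r=d_i$ as $m\to\infty$. Therefore $\mc D(\mc A)\subset\mc D_{\rm fb}(\mc A)$.

\section*{Appendix II: Proof of the Converse in Theorem \ref{main} and of Proposition \ref{own}}

Since $\mc D_{\rm fb}(\mc A)\subset\mc D_{\rm int}(\mc A)$, it remains to bound interactive protocols. Constants in this appendix depend only on $\bH$.

\subsection*{A. Conditions on the channel}

We assume the following.

(G1) All minors of $\bH$ are nonzero. Equivalently, any $K$ of the $2K$ forms $x_i,y_i$ are independent.

(G2) Let $I_1,I_2,I_3$ partition $[K]$ into possibly empty sets of size at most $K/2$, and let $\mc N_l$ be the common kernel of the forms $x_i,y_i$ with $i\in I_l$. Then $\mathbb R^K=\mc N_1\oplus\mc N_2\oplus\mc N_3$.

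Both hold for almost every $\bH$. For (G2), first regard the $2K$ forms as arbitrary vectors. Consider the linear map of $\mathbb R^{3K}$ that sends $(X^{(1)},X^{(2)},X^{(3)})$ to its sum, together with the values at $X^{(l)}$ of the $2|I_l|$ forms of $I_l$, for $l=1,2,3$. If this map is invertible, (G2) holds. Its determinant is a polynomial in the forms. To see that it is nonzero, split the $K$ coordinates into blocks of sizes $K-2|I_l|$, and let the forms of $I_l$ be the coordinates outside block $l$. Invertibility is unaffected by a change of basis of $\mathbb R^K$, and almost every system of forms can be brought by such a change to one in which the $x_i$ are the unit vectors. So the determinant is also a nonzero polynomial in $\bH$.

We repeatedly use one fact about rounding. If each of the $O(n)$ entries of an integer array is within bounded mean square error of a function of $W$, then the entropy of the array given $W$ is $O(n)$. This holds because an integer variable with bounded second moment has bounded entropy.

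\subsection*{B. Correlation created by the channel}

Fix $T\in\mc A$ and put $t=|T|$. The adversary sends independent $\mc N(0,P)$ inputs and posts constant messages. For an honest terminal $v$, let $W_v$ consist of its private randomness and, if $v$ is a user, its outputs so far. For a partition $\pi$ of the honest terminals, define
\[
\mc I_\pi=D\Big(P_{W|\Pi}\,\Big\|\,\prod_{B\in\pi}P_{W_B|\Pi}\,\Big|\,P_\Pi\Big).
\]
Initially $\mc I_\pi=0$.

A public message does not increase $\mc I_\pi$. To see this, order the blocks so that the sender is in $B_1$, and write $\mc I_\pi=\sum_{k\ge2}I(W_{B_k};W_{B_1},\dots,W_{B_{k-1}}|\Pi)$. The message is a function of $(W_{B_1},\Pi)$, so conditioning on it increases no term.

By the chain rule, channel use $\tau$ increases $\mc I_\pi$ by
\begin{equation}\label{incr}
\sum_{B\in\pi}h(Y_{B,\tau}|W_B,\Pi)-h(Y_{\bar T,\tau}|W,\Pi).
\end{equation}
Here $W$ and $\Pi$ are taken just before that use, and $Y_{B,\tau}$ collects the outputs of the users in $B$. Given $(W,\Pi)$, the honest inputs are known. The power constraint and Jensen's inequality give $\sum_\tau h(Y_{j,\tau})\le n\Lambda+O(n)$. We draw three consequences for the end of the protocol.

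First, let $T=\emptyset$, and let $\pi$ separate User $i$ from all other terminals. Then (\ref{incr}) is at most $h(Y_{i,\tau})-h(N_{i,\tau})$. Thus
\begin{equation}\label{single}
I(W_{{\rm BS}\,i};W_{{\rm User}\,i}|\Pi)\le n\Lambda+O(n).
\end{equation}

Second, let $t\le K/2$, and write $\mc I$ for $\mc I_\pi$ when $\pi$ is the partition into single terminals. By (G1), the submatrix of $\bH$ from $T$ to $\bar T$ has rank $t$. The last entropy in (\ref{incr}) is therefore $t\Lambda+O(1)$. There are $K-t$ honest users, so
\begin{equation}\label{budget}
\mc I\le n(K-2t)\Lambda+O(n).
\end{equation}

Third, let $t$ be arbitrary, and let $\Xi$ be the array of the integer parts of all $nK$ inputs. Suppose that every BS posts the integer part of its input just before each channel use, and that the protocol ignores these messages. Those of honest BSs do not increase $\mc I$. Those of the adversary are independent of the past and do not change it. Now each entropy in the sum in (\ref{incr}) is at most $O(1)$, and the last entropy is at least that of the noise. So the final value of $\mc I$, conditioned on $(\Xi,\Pi)$, is $O(n)$. In particular,
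\begin{equation}\label{genie}
\sum_{i\notin T}I(W_{{\rm BS}\,i};W_{{\rm User}\,i}|\Xi,\Pi)=O(n).
\end{equation}

\subsection*{C. Correlation required by the keys}

Let $\ell=\sum_{i\notin T}\log|\mc S_i|$. For every cell $j$, let $O_j$ be the array of the integer parts of $X_j^n$ and $Y_j^n$. Then $H(O_j|\Xi)=O(n)$, and the adversary knows $O_T$. From (\ref{sec}), (\ref{rel}) and Fano's inequality,
\[
H(S_{\bar T}|O_T,\Pi)\ge(1-\varepsilon)\ell-1,\qquad \sum_{i\notin T}H(S_i|\hat S_i)\le\varepsilon\ell+K .
\]
It follows that
\begin{equation}\label{within}
\sum_{i\notin T}I(W_{{\rm BS}\,i};W_{{\rm User}\,i}|\Pi)\ge\sum_{i\notin T}I(S_i;\hat S_i|\Pi)\ge(1-2\varepsilon)\ell-O(1).
\end{equation}
The same argument for one key, with $T=\emptyset$ and (\ref{single}), gives $R_i\le\Lambda+O(1)$.

By (\ref{genie}) and Fano's inequality, $H(S_{\bar T}|\Xi,\Pi)\le\varepsilon\ell+O(n)$. Hence
\begin{equation}\label{hidden}
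H(\Xi|O_T,\Pi)\ge H(S_{\bar T}|O_T,\Pi)-H(S_{\bar T}|\Xi,\Pi)\ge(1-2\varepsilon)\ell-O(n).
\end{equation}
If $t\ge K/2$, the forms of the cells in $T$ span $\mathbb R^K$ by (G1). Then $H(\Xi|O_T)=O(n)$, and (\ref{hidden}) gives $\sum_{i\notin T}R_i=O(1)$, as required.

Now let $t<K/2$. We show that as much correlation must remain between the cells as is used within them. Choose a partition as in (G2) with $T\subset I_1$ and $|I_1|=|I_2|=\lfloor K/2\rfloor$. Decompose each input vector along $\mc N_1\oplus\mc N_2\oplus\mc N_3$, and let $\Xi_l$ be the array of the integer parts of the components in $\mc N_l$. The noiseless signals of the cells in $I_1$ determine the components in $\mc N_2$ and $\mc N_3$ linearly. So $H(\Xi_2,\Xi_3|O_{I_1})=O(n)$, and similarly for $I_2$ and $I_3$. Also $H(\Xi|\Xi_1,\Xi_2,\Xi_3)=O(n)$. Subadditivity and Han's inequality give
\begin{align}
H(O_T|\Pi)+\sum_{i\notin T}H(O_i|\Pi)&\ge\sum_{l=1}^3H(O_{I_l}|\Pi)\nonumber\\
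&\ge H(\Xi_2,\Xi_3|\Pi)+H(\Xi_1,\Xi_3|\Pi)+H(\Xi_1,\Xi_2|\Pi)-O(n)\nonumber\\
&\ge2H(\Xi|\Pi)-O(n).\label{han}
\end{align}

Let $\mc I_{\rm cell}$ be $\mc I_\pi$ for the partition into honest cells. Each honest $O_i$ is a function of $\Pi$ and the data of cell $i$. By data processing,
\begin{align}
\mc I_{\rm cell}&\ge\sum_{i\notin T}H(O_i|\Pi)-H(O_{\bar T}|\Pi)\nonumber\\
&\overset{(a)}{\ge}H(\Xi|\Pi)-H(O_T|\Pi)-O(n)\nonumber\\
&\overset{(b)}{\ge}H(\Xi|O_T,\Pi)-O(n)\ \overset{(c)}{\ge}\ (1-2\varepsilon)\ell-O(n).\label{between}
\end{align}
Step (a) uses (\ref{han}) and $H(O_{\bar T}|\Xi)=O(n)$. Step (b) uses $H(O_T|\Xi)=O(n)$. Step (c) is (\ref{hidden}).

The chain rule gives $\mc I=\mc I_{\rm cell}+\sum_{i\notin T}I(W_{{\rm BS}\,i};W_{{\rm User}\,i}|\Pi)$. Combining (\ref{budget}), (\ref{within}) and (\ref{between}), we obtain
\[
2(1-2\varepsilon)\ell\le n(K-2t)\Lambda+O(n).
\]
Thus $\sum_{i\notin T}R_i\le(K/2-t)\Lambda+O(1)$, and $\mc D_{\rm int}(\mc A)\subset\mc D(\mc A)$. Theorem \ref{main} is proved.

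\subsection*{D. Proof of Proposition \ref{own}}

Use the same attack, and let $\Pi_i$ be the message of User $i$. As in (\ref{within}),
\[
(1-2\varepsilon)\log|\mc S_i|-O(1)\le I(W_{{\rm BS}\,i};W_{{\rm User}\,i}|\Pi_i)\le I(W_{{\rm BS}\,i};W_{{\rm User}\,i})\le I(X_i^n;Y_i^n).
\]
The jamming gives $h(Y_i^n|X_i^n)\ge n\Lambda-O(n)$, while $h(Y_i^n)\le n\Lambda+O(n)$. Hence $R_i=O(1)$.

\section*{Appendix III: Proof of Theorem \ref{nash}}

By approximating $d$ from below, we may assume that it is rational. Use the protocol of Section IV with a large $m$. Part (i) follows from Appendix I and (\ref{rate}).

For (ii), let cell $i$ deviate, and put $T=\{i\}$. This set is in $\mc A_0$ because $K\ge3$. Let $\Pi'$ be the messages of the other users, and let $F'=(F_j)_{j\ne i}$. The message of User $i$ is a function of its own data and $\Pi'$. So, if the payoff is positive,
\begin{align}
(1-o(1))\log|\mc S_i|-O(1)&\le I(W_{{\rm BS}\,i};W_{{\rm User}\,i}|\Pi')\le I(X_i^n;Y_i^n|\Pi')\nonumber\\
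&\le h(Y_i^n|F')-h(Y_i^n|X_i^n,F')+nK\beta\log Q.\label{dev}
\end{align}
The last term bounds the entropy of the tags. The hash functions are independent of the signals.

For the first entropy, consider the $M$ digits $\dg{\eta\Delta Y_i}$, $\eta\in\mc H$, at each time. By Lemma \ref{inj}, these digits and $\lfloor Y_i/\sqrt P\rfloor$ confine $Y_i$ to an interval of length $1/|\Delta|$. By the power constraints, the $n$ integers $\lfloor Y_{i,\tau}/\sqrt P\rfloor$ have total entropy $O(n)$. Now apply (\ref{ident}) to $f=z^sy_i$ and use (\ref{carry}). The digits with $\eta=\xi z^s$, $\xi\in\mc M_m$, $s<r-\delta_i$, are determined by $F'$ and $(b_j)_{j\ne i}$ up to integer errors of bounded second moment. Hence
\begin{equation}\label{up}
h(Y_i^n|F')\le n\big(M-(r-\delta_i)m^q\big)\log Q+O(n).
\end{equation}

For the second entropy, use the configuration of Type II. Since $Y_i-h_{ii}X_i=y_i(X^\circ)+N_i$, we have $H(G^\circ|X_i^n,Y_i^n)=O(n)$. The noise $N_i^n$ is independent of $(X^\circ,X_i^n,F')$, so
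\[
h(Y_i^n|X_i^n,F')=h(N_i^n)+I(X^\circ;Y_i^n|X_i^n,F')\ge H(G^\circ|X_i^n,F')-O(n).
\]
As in Appendix I, $F'$ is a function of $\Omega^\circ$, $X_i^n$, the noises and $O(n)$ binary carries. The input $X_i^n$ and the noises are independent of $X^\circ$. Thus $H(G^\circ|X_i^n,F')\ge H(G^\circ|\Omega^\circ)-O(n)$. Since (\ref{typ}) holds with probability $1-o(1)$,
\begin{equation}\label{low}
h(Y_i^n|X_i^n,F')\ge(1-o(1))\,n\big((r-\delta_i)m^q-K-1\big)\log Q-O(n).
\end{equation}

By (\ref{dev})--(\ref{low}) and (\ref{Qsize}), every deviation has payoff at most
\[
\frac{M-2(r-\delta_i)m^q+K\beta+K+1}{M-1}\,\Lambda+O(1).
\]
As $m\to\infty$, the fraction tends to $1-(r-\delta_i)/r=d_i$. Choosing $m$ and then $P$ large proves (ii).

\end{document}
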